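# Recovering Maximum Causal Entropy by Ordinary Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum causal entropy was introduced because maximum conditional entropy lets actions depend on side information that has not yet been revealed. However, every stochastic environment can be simulated by drawing all of its randomness in advance, and this can be done in many ways. This work asks how close an ordinary conditional random field, given all of that randomness, can come to the causal model. For every finite communicating Markov decision process, the least divergence over $T$ steps is $\kappa\log T+O(1)$, with an explicit constant $\kappa$. Noise drawn independently at each step gives linear divergence whenever $\kappa>0$. A single construction, made without knowledge of the reward, attains $O(\log T)$ for every reward.

## 1. Introduction

Maximizing entropy subject to moment constraints (Jaynes, 1957) yields the conditional random field, or CRF, when side information is present (Lafferty et al., 2001). Ziebart et al. (2010) argued that this model is unsuitable for an agent in a stochastic environment, whose side information arrives over time. Their maximum causal entropy (MaxCausalEnt) model conditions each action only on the past. The acausal alternatives are known to behave as if the agent could choose its own luck (Levine, 2018; Gleave & Toyer, 2022).

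This comparison leaves open *which* side information the CRF receives. An environment can be written as a deterministic function of the actions and a random seed (Ng & Jordan, 2000). Different representations look identical to a causal agent, although they disagree about counterfactuals (Oberst & Sontag, 2019). They can be very different for a CRF that sees the seed. Is there a seed for which the CRF *is* the MaxCausalEnt model?

We show that the answer is no in general, but that the obstruction is only logarithmic in the horizon, and we determine it up to an additive constant (Theorem 1). One seed is logarithmically close for all rewards at once (Theorem 2). The sharp rate persists when identifiable feature weights are refitted (Theorem 3). The standard representations do much worse: independent noise at each step costs order $T$, and pre-drawn stacks of outcomes can cost at least order $T^{1/3}$.

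Two lines of work are closest. Information relaxation (Rogers, 2007; Brown et al., 2010) cancels the value of foresight by subtracting a martingale penalty from the reward. We keep the reward and change only the representation. Lorberbom et al. (2021) choose among representations by optimization, in order to reduce the variance of counterfactual estimates. We know of no earlier determination of the best achievable gap between the two entropy principles.

## 2. The Price of Foresight

We define the gap, find its least value, and give a reward-independent algorithm that attains the logarithmic rate.

### 2.1. Preliminaries

Fix finite state and action sets, dynamics $P(s'|s,a)$, and an initial state. We assume that the dynamics are *communicating*: each state can be reached from each other state under some policy. The reward is $r=\theta^\top F$, and $R=\sum_{t=1}^T r(S_t,A_t)$. The MaxCausalEnt policy $\pi^T$ attains
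$$V_T=\max_\rho\ \big\{E_\rho R+H(\mathbf A^T\|\mathbf S^T)\big\}$$
over causal policies $\rho$. Constants may depend on $P$ and $r$, but never on $T$.

A *realization* consists of a random seed $U$ and maps $S_{t+1}=f_t(U,A_{1:t})$, $1\le t\le T$, such that for each fixed action sequence the states have law $\prod_tP(s_{t+1}|s_t,a_t)$. Every causal policy, run with its own independent randomness, then generates the correct joint law of states and actions.

Given $U$, the return is a function of the actions alone. The CRF is
$$P_{\rm CRF}(\mathbf a|U)=\frac{e^{R(\mathbf a,U)}}{Z(U)},\qquad Z(U)=\sum_{\mathbf a}e^{R(\mathbf a,U)}.$$
Given $U$, the MaxCausalEnt agent chooses $\mathbf a$ with probability $P_{\rm causal}(\mathbf a|U)=\pi^T(\mathbf a\|\mathbf s(U,\mathbf a))$. Its conditional entropy $H(\mathbf A|U)$ therefore equals its causal entropy, and
$$\Delta_T(U):=E\,\mathrm{KL}\big(P_{\rm causal}(\cdot|U)\,\|\,P_{\rm CRF}(\cdot|U)\big)=E\log Z(U)-V_T.\tag{1}$$
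Let $\Delta_T^*$ be the infimum over realizations.

The mean $EZ(U)$ is the same for every realization. It is the partition function of the latent CRF of Ziebart et al. (2010), whose backup takes a softmax over next states. The choice of realization matters because the logarithm in (1) lies inside the expectation.

### 2.2. Luck and Its Variance

Write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. The stationary soft Bellman equation is
$$g+h(s)=\log\sum_a e^{r(s,a)+Ph(s,a)}.\tag{2}$$
It has a solution by the vanishing-discount argument, since hitting times under the uniform policy bound the spans of the discounted soft values uniformly.

The policy $\pi(a|s)=e^{r(s,a)+Ph(s,a)-h(s)-g}$ is positive. Its state chain $P_\pi$ is therefore irreducible, with stationary law $\mu$. For each function $f$ on states, the *Poisson equation* $f+P_\pi b=\mu(f)+b$ has a solution $b$.

Define the *luck* of a transition and of a trajectory by
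$$y(s,a,s')=h(s')-Ph(s,a),\qquad G_T=\sum_{t=1}^Ty(S_t,A_t,S_{t+1}).$$
Then $G_T$ has mean zero under every causal policy, and
$$R=\sum_t\log\pi(A_t|S_t)+Tg+h(S_1)-h(S_{T+1})+G_T.$$
It follows that $|V_T-Tg|\le\operatorname{span}h$ and
$$|\Delta_T(U)-EW|\le2\operatorname{span}h,\qquad W:=\log E_\pi[e^{G_T}\,|\,U].\tag{3}$$

Let $\sigma^2(s,a)=E[y^2|s,a]$, with stationary mean $\sigma^2$. Let $b$ solve the Poisson equation for $\sum_a\pi(a|s)\sigma^2(s,a)$, and put
$$\xi(s,a)=\sigma^2(s,a)+Pb(s,a)-b(s)-\sigma^2,\qquad v(s)=\sum_a\pi(a|s)\,\xi(s,a)^2.$$
Thus $\xi(s,a)$ is the change that action $a$ makes to the variance of all future luck, and $\sum_a\pi(a|s)\xi(s,a)=0$. Finally, set
$$\kappa=\frac{\sum_s\mu(s)v(s)}{8\sigma^2},\tag{4}$$
with $\kappa=0$ if $\sigma=0$. The constant is positive exactly when some action changes that variance.

### 2.3. Optimal Side Information

**Theorem 1.** *For every finite communicating environment and every reward,*
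$$\Delta_T^*=\kappa\log T+O(1).$$

A heuristic explains the constant. With $L$ steps left, the remaining luck is roughly $\sigma\sqrt L\,X$, where $X$ is standard normal and is known from the seed. An action changes the variance by $\xi$, and hence the luck by about $\xi X/(2\sigma\sqrt L)$. A softmax gains half the variance of this change, which averages to $\kappa/L$.

The proof has two parts. We first reduce the optimization over realizations to a control problem with a moving threshold, similar to those used for quantile objectives (Li et al., 2017). The reduction uses the classical extremality of comonotone sums (Meilijson & Nádas, 1979; Dhaene et al., 2002). We then solve that problem asymptotically.

Abbreviate $\pi_a=\pi(a|s)$. For a bounded function $K(s,w)$, $w\in\mathbb R$, define
$$K_a(s,w)=\sum_{s'}P(s'|s,a)\,K\big(s',w-y(s,a,s')\big),$$
$$\mathcal BK(s,w)=\sup_\rho\sum_{a:\rho_a>0}\rho_aK_a\Big(s,w+\log\frac{\rho_a}{\pi_a}\Big),$$
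where $\rho$ ranges over action distributions. The operator $\mathcal B$ is monotone and commutes with shifts in $w$. Let $\Lambda_0(s,w)=\min(e^{-w},1)$ and $\Lambda_L=\mathcal B^L\Lambda_0$.

**Lemma 1.** *Every realization of horizon $L$ from $s$ satisfies $E\min(e^{W-w},1)\ge\Lambda_L(s,w)$, and one realization gives equality for all $w$. Consequently,*
$$\min_U EW=\int_{\mathbb R}\big(\Lambda_L(s,w)-\mathbf 1_{w<0}\big)\,dw-1.\tag{5}$$

*Proof.* We use induction on $L$, starting from $W=0$. Write $e^W=\sum_a\pi_aY_a$, where $Y_a=E_\pi[e^{G_L}|U,A_1=a]$. For every $\rho$,
$$\min\Big(\sum_a\pi_aY_ae^{-w},1\Big)\ge\sum_a\min(\pi_aY_ae^{-w},\rho_a).\tag{6}$$
Conditional on the state produced by $a$, the remaining maps form a realization of horizon $L-1$ from that state. So the $a$th term has expectation at least $\rho_a(\Lambda_{L-1})_a(s,w+\log(\rho_a/\pi_a))$. This proves the inequality.

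For equality, follow each first transition by an optimal realization. Couple the subtrees of the different actions so that all $Y_a$ are nondecreasing functions of one uniform variable. The possible vectors $(\pi_aY_ae^{-w})_a$ then form a finite chain in the coordinatewise order.

Extend this chain to a continuous nondecreasing path from $0$ to infinity, and let $\rho$ be a point on the path with coordinate sum $1$. Each possible vector lies wholly below or wholly above $\rho$, so (6) is an equality. Its expectation is then at most $\mathcal B\Lambda_{L-1}(s,w)$, as required.

Equation (5) follows from $\int(\min(e^{W-w},1)-\mathbf 1_{w<0})\,dw=W+1$. □

If $\sigma=0$, then $W=0$ and Theorem 1 follows from (3). Assume $\sigma>0$. We enclose $\Lambda_L$ between two Edgeworth expansions with state-dependent corrections, in the manner of the perturbed test function method (Evans, 1989).

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put
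$$D=-\partial_w,\quad x=\frac{w}{\sigma\sqrt L},\quad N_L=1-\Phi(x),\quad p=DN_L=\frac{\varphi(x)}{\sigma\sqrt L},\quad\lambda=\frac{x}{2\sigma\sqrt L}.$$
Differentiation gives
$$\partial_LN_L=\tfrac12\sigma^2D^2N_L,\qquad D^2N_L=2\lambda p,\qquad4\lambda^2p=D^3N_L+\frac{p}{\sigma^2L}.\tag{7}$$
Let $m_3(s,a)=E[y^3/6+y\,b(s')/2\,|\,s,a]$. Choose a constant $\beta$ and functions $b_1,b_3$ solving the Poisson equations
$$\sum_a\pi_am_3+\frac v8+P_\pi b_3=\beta+b_3,\qquad\frac{v}{8\sigma^2}+P_\pi b_1=\kappa+b_1.\tag{8}$$
Define
$$M_L=N_L+\beta LD^3N_L,\qquad K_L=M_L+\tfrac12b(s)D^2M_L+b_3(s)D^3N_L+b_1(s)\frac pL,$$
$$\psi_L=L^{-1}(1+x^2)^{-2},\qquad K_L^\pm=K_L\pm\psi_L.$$

**Lemma 2.** *There are constants $C_*$ and $L_0$ such that, with $d_L^\pm=\kappa/L\pm C_*L^{-3/2}$, for all $L\ge L_0$, $s$ and $w$,*
$$\mathcal BK_L^-(s,w)\ge K_{L+1}^-(s,w-d_L^-),\qquad\min\{1,\mathcal BK_L^+(s,w)\}\le K_{L+1}^+(s,w-d_L^+).$$

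*Proof.* Take $L$ large. Call $|x|\le\log L$ the *bulk* and its complement the *tail*. Primes denote derivatives in $w$. Set
$$\epsilon=L^{-2}(1+x^2)^{-3}+L^{-9/4}(1+x^2)^{-2},\qquad\eta=(1+|x|)^{20}/\sqrt L.$$
In the bulk, $\eta\to0$ uniformly and $p\eta^3+\eta^2|\psi_L'|=O(\epsilon)$.

We need three estimates for shifted arguments $w+c$.

- For $j\ge1$, $D^jN_L=O(L^{-j/2}(1+|x|)^{j-1}\varphi(x))$. For $w$ in the bulk, a shift by $c$ multiplies this bound by at most $Ce^{|c|/4}$.
- For $w$ in the tail, $K_L(s,w+c)-\mathbf 1_{w<0}$ and the derivatives of $K_L$ at $w+c$ are $O(\epsilon e^{|c|/2})$. This follows from Gaussian decay if $|c|\le|w|/2$, and from $e^{|w|/4}\ge1/\epsilon$ otherwise.
- For all $w$, both $\psi_L''(w+c)$ and $\psi_L'(w+c)-\psi_L'(w)$ are $O(\epsilon e^{|c|/2})$.

*Step 1: the transition.* Since $E[y|s,a]=0$, Taylor expansion gives $(\psi_L)_a=\psi_L+O(\epsilon)$ and
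$$(K_L)_a=M_L+\tfrac12(\sigma^2+b+\xi)D^2M_L+(m_3+Pb_3)D^3N_L+Pb_1\frac pL+O(\epsilon).\tag{9}$$
In the bulk the remainder is in fact $O(p\eta^3)$. Let $B=K_L+\partial_LM_L+\kappa p/L$. Using (7), (8) and $\partial_LM_L=\frac12\sigma^2D^2M_L+\beta D^3N_L$, we obtain
$$\sum_a\pi_a(K_L)_a+\tfrac12\lambda^2v(s)p=B+O(\epsilon).\tag{10}$$

*Step 2: the objective.* For $Q$ bounded with two bounded derivatives, Taylor's formula in $z$ reads
$$zQ(w+\log z)=Q(w)+(z-1)(Q+Q')(w)+\int_1^z\frac{z-\zeta}{\zeta}(Q'+Q'')(w+\log\zeta)\,d\zeta.$$
It extends to $z=0$ by continuity. The integral is against a nonnegative measure of mass $z\log z-z+1$. After normalizing this measure, $e^{|\log\zeta|/2}$ has bounded mean, uniformly for $0\le z\le1/\min\pi$. Indeed, it is bounded if $z\ge1/2$. If $z<1/2$, the mass is bounded below and the density on $(0,1)$ is at most $1$.

Apply the formula with $z=\rho_a/\pi_a$ and $Q=(K_L^\pm)_a$. In the bulk, (9) and $(K_L)_a'=M_L'+O(p\eta^2)$ show that $(K_L)_a+(K_L)_a'$ equals $p(\lambda\xi(s,a)+O(\eta^2))$ plus a term independent of $a$. Also,
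$$\big((K_L)_a'+(K_L)_a''\big)(s,w+c)=-p+O(p\eta e^{|c|/2}).$$
Write $I=\mathrm{KL}(\rho\|\pi(\cdot|s))$. In the bulk, the objective defining $\mathcal BK_L^\pm$ is therefore
$$\begin{aligned}&\sum_a\pi_a(K_L)_a\pm\psi_L\pm\psi_L'I+O(\epsilon)\\&\qquad+p\Big[\sum_a(\rho_a-\pi_a)\big(\lambda\xi(s,a)+O(\eta^2)\big)-(1+O(\eta))I\Big],\end{aligned}\tag{11}$$
uniformly in $\rho$. In the tail the same formula holds without the second line, and there $\lambda^2p=O(\epsilon)$.

*Step 3: the lower estimate.* Choose $\rho_a=\pi_a(1+\lambda\xi(s,a))$ in the bulk and $\rho=\pi$ in the tail. In the bulk, $I=\frac12\lambda^2v(s)+O(\eta^3)$, and the bracket in (11) has the same expansion. By (10),
$$\mathcal BK_L^-\ge B-\psi_L-O(\epsilon).\tag{12}$$

*Step 4: the upper estimate.* First suppose $\psi_L'\le p/2$. In the tail this forces $x>0$, so $\psi_L'I\le0$ can be dropped. In the bulk, set $\chi=\max(\psi_L',0)/p\le1/2$ and $\tau=1-C\eta-\chi\ge1/3$. For small $t$, the Gibbs variational formula gives
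$$\max_\rho\Big\{\sum_a(\rho_a-\pi_a)t_a-\tau I\Big\}=\frac{\operatorname{Var}_\pi t}{2\tau}+O(\|t\|^3).$$
So $\psi_L'I$ and the second line of (11) together are at most $p[\frac12\lambda^2v(s)+O(\eta^3+\eta^2\chi)]$. In both regions,
$$\mathcal BK_L^+\le B+\psi_L+O(\epsilon).\tag{13}$$

Now suppose $\psi_L'>p/2$. Then $x<0$ and $\varphi(x)<8|x|L^{-1}(1+x^2)^{-3}$. Hence $|x|\to\infty$ uniformly on this set as $L\to\infty$, and
$$\Phi(x)\le\varphi(x)/|x|=o(\psi_L).$$
For $|d|\le(\kappa+1)/L$, the quantity $1-K_{L+1}(s,w-d)$ is $(1+o(1))\Phi(x)$ in the bulk and $O(\epsilon)$ in the tail. Both are $o(\psi_L)$, while $\psi_{L+1}(w-d)\sim\psi_L$. Thus $K_{L+1}^+(s,w-d)\ge1$, and the upper claim holds on this set.

*Step 5: the time step.* For $|d|\le(\kappa+1)/L$, Taylor expansion in $L$ and $w$ gives
$$K_{L+1}^\pm(s,w-d)=K_L+\partial_LM_L+dp\pm\big(\psi_L+L^{-2}(1+x^2)^{-2}\big)+O(\epsilon).$$
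Here we used $\partial_L\psi_L=L^{-2}[(1+x^2)^{-2}-2(1+x^2)^{-3}]$. For $L\ge C_*^2$ we may take $d=d_L^\pm$, and the right side becomes
$$B\pm\psi_L\pm L^{-2}\big[C_*\varphi(x)/\sigma+(1+x^2)^{-2}\big]+O(\epsilon).$$

The errors here and in (12) and (13) total at most $C\epsilon$, with $C$ independent of $C_*$. Half of $(1+x^2)^{-2}$ dominates $C(1+x^2)^{-3}$ when $x^2\ge2C$. Choose $C_*$ so that $C_*\varphi(x)/\sigma\ge C$ for the remaining $x$. The other half absorbs the second part of $C\epsilon$ once $CL^{-1/4}\le1/2$. □

*Proof of Theorem 1.* For large $L_0$, we have $0\le K_{L_0}\le1$ in the bulk and $|K_{L_0}-\mathbf 1_{w<0}|\le\psi_{L_0}/2$ in the tail. Hence $K_{L_0}^+\ge\psi_{L_0}/2$ everywhere, and $K_{L_0}^+\ge1$ far to the left. Likewise $K_{L_0}^-\le1$ everywhere, and $K_{L_0}^-\le0$ far to the right.

Since $|W|\le c_0:=L_0\max|y|$ at horizon $L_0$, Lemma 1 gives
$$\mathbf 1_{w\le-c_0}\le\Lambda_{L_0}\le\min(1,e^{c_0-w}).$$
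As $\psi_{L_0}$ decays only polynomially, there are shifts $m_{L_0}^\pm$ for which
$$K_L^-(s,w-m_L^-)\le\Lambda_L(s,w)\le K_L^+(s,w-m_L^+)$$
holds at $L=L_0$. Lemma 2, monotonicity and $\Lambda_L\le1$ propagate these bounds, with $m_{L+1}^\pm=m_L^\pm+d_L^\pm$. Thus $m_T^\pm=\kappa\log T+O(1)$. Finally,
$$\int\big(K_T^\pm(s,w-m)-\mathbf 1_{w<0}\big)\,dw=m+O(T^{-1/2}).$$
Equations (5) and (3) complete the proof. □

The constants depend only on upper bounds for $\operatorname{span}h$, $|b|$, $|b_1|$, $|b_3|$, $|\beta|$, $\kappa$, $1/\sigma$ and $1/\min\pi$. We use this uniformity in Section 3.1.

### 2.4. A Reward-Independent Algorithm

The optimal realization in Lemma 1 depends on the reward. To compare the two model families, one seed must serve for all rewards.

**Theorem 2.** *For each $T\ge2$ there is a realization $U$, constructed from $P$ and $T$ alone, such that $\Delta_T(U)\le C(P,r)\log T$ for every reward $r$.*

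We deal outcomes from shuffled decks, sized so that the agent is likely to finish each one. The order of a finished deck does not affect its total luck, and we make that total vary slowly with the deck's size.

*Coins.* Order the states. To generate a transition from $(s,a)$, consider its possible successors $i$ in order. For each except the last, toss a coin $e=(s,a,i)$ of bias $p_e=P(i|s,a)/\sum_{k\ge i}P(k|s,a)$, and stop at the first success. Decomposing $y$ into martingale increments gives
$$G_T=\sum_e\gamma_e\sum_{\text{tosses of }e}(\text{outcome}-p_e),\qquad\gamma_e=h(i)-E[h(s')\,|\,s,a,s'>i].\tag{14}$$

*Periods.* Split the horizon into $J=O(\log T)$ periods with lengths satisfying $\ell_1=\ell_J=1$ and $\frac12\le\ell_{j+1}/\ell_j\le2$. To do so, take the longest sequence $1,2,\dots,2^k,2^k,\dots,2,1$ that fits, and fill the remainder by repeating entries according to its binary expansion. Set $\ell_{J+1}=0$.

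*The seed.* Independently for each coin $e$ and period $j$, draw:

- a standard normal variable $X_j$;
- for each $n\le2\ell_j$, a uniformly shuffled deck of $n$ binary cards, whose number of ones $B_{j,n}$ is the $\Phi(X_j)$-quantile of $\mathrm{Bin}(n,p_e)$;
- a spare pile of $\ell_j$ independent Bernoulli$(p_e)$ cards.

**Algorithm 1** Dealing procedure for one coin

```
start with an empty queue
for j = 1 to J do
    q_j ← floor(u_{j-1} (ℓ_j + ℓ_{j+1}/2) / ℓ_{j-1}) if 1 < j < J, else 0
    discard cards from the back until at most q_j remain
    n_j ← q_j − (queue length)
    append the period-j deck of size n_j
    during period j, answer each toss with the front card of the queue,
        or with the next card of spare pile j if the queue is empty
    u_j ← number of tosses in period j
end for
```

We use the binomial quantile coupling inequality (Komlós et al., 1975; Mason & Zhou, 2012). For a constant $C$ depending only on $p_e$, and for all $n$,
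$$\big|B_{j,n}-np_e-\sqrt{np_e(1-p_e)}\,X_j\big|\le C(1+X_j^2).\tag{15}$$
It is usually stated when $|B_{j,n}-np_e|$ is at most a small multiple of $n$. Outside that range, Hoeffding's inequality forces $n=O(1+X_j^2)$, and (15) is immediate.

*Proof of Theorem 2.* Each individual deck is an i.i.d. Bernoulli sequence, and its size is selected independently of the period's seed. The choice of the next card depends only on the observed history. By induction, the unseen cards in the queues remain independent Bernoulli variables given that history. The construction is therefore a realization.

Fix a reward, run $\pi$, and consider one coin. Let $\nu>0$ be its stationary rate of tosses, and put
$$\delta_j=\frac{u_j-\nu\ell_j}{\sqrt{\ell_j}},\qquad\Gamma_j=1+\sum_{|i-j|\le2}\delta_i^2.$$
By the Poisson equation, $u_j-\nu\ell_j$ is a martingale with bounded increments plus $O(1)$. Azuma's inequality gives $\varepsilon_0>0$ with $E[e^{\varepsilon_0\delta_j^2}\,|\,\text{earlier trajectory}]\le2$. Hence
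$$E\exp\Big(\varepsilon_0\sum_j\delta_j^2\Big)\le2^J.\tag{16}$$

Let $Y_j$ be the sum of $(\text{card}-p_e)$ over all cards ever dealt from deck $j$ and spare pile $j$. Set
$$\bar n_j=\nu(\ell_j+\ell_{j+1})/2,\qquad\alpha_j=\sqrt{\bar n_jp_e(1-p_e)}.$$
We claim that for every $\varepsilon>0$ and every action sequence,
$$|Y_j-\alpha_jX_j|\le\varepsilon\Gamma_j+\omega_j(U),\qquad E\omega_j\le C_\varepsilon,\tag{17}$$
where $\omega_j$ depends on the seed alone. Fix a small constant $c>0$ and consider two cases.

*Case 1: $\Gamma_j\le c\ell_j$.* Then $\ell_j\ge1/c$, so $3\le j\le J-2$. For $|i-j|\le1$,
$$u_i=\nu\ell_i+O\big(\sqrt{\ell_j\Gamma_j}\big),\qquad q_i=\nu(\ell_i+\ell_{i+1}/2)+O\big(\sqrt{\ell_j\Gamma_j}\big).$$
For small $c$ these estimates imply
$$0<q_{j-1}-u_{j-1}<q_j,\qquad0<q_j-u_j<\min(q_{j+1},u_{j+1}).$$
So spare pile $j$ is untouched, and deck $j$ is completely dealt by the end of period $j+1$. Its size is
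$$n_j=q_j-q_{j-1}+u_{j-1}=\bar n_j+O\big(\sqrt{\ell_j\Gamma_j}\big),$$
so $|\sqrt{n_j}-\sqrt{\bar n_j}|=O(\sqrt{\Gamma_j})$. By (15),
$$|Y_j-\alpha_jX_j|\le C\big(\sqrt{\Gamma_j}\,|X_j|+1+X_j^2\big)\le\varepsilon\Gamma_j+C_\varepsilon(1+X_j^2).$$

*Case 2: $\Gamma_j>c\ell_j$.* The dealt cards form a prefix of the deck and a prefix of the spare pile. Let $\Xi_j$ be the largest absolute centered prefix sum among all decks and the spare pile of period $j$. Then
$$|Y_j-\alpha_jX_j|\le\varepsilon\Gamma_j+\big(2\Xi_j+\alpha_j|X_j|-\varepsilon c\ell_j\big)_+.$$
Doob's inequality, summed over the $O(\ell_j)$ piles, gives $E\,\Xi_j^4=O(\ell_j^3)$. Since $(z-t)_+\le z^4/t^3$ for $z,t>0$, the last term has bounded expectation.

Adding the seed-dependent terms from the two cases proves (17).

Now sum (17) over coins and periods in (14). If there are $k$ coins and $\varepsilon$ is small enough,
$$G_T\le W_0(U)+\frac{\varepsilon_0}{k}\sum_{e,j}\delta_{e,j}^2,$$
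where $EW_0=O(J)$ because the $X_j$ have mean zero. Jensen's inequality, Hölder's inequality and (16) give
$$EW\le EW_0+\log E\exp\Big(\frac{\varepsilon_0}{k}\sum_{e,j}\delta_{e,j}^2\Big)=O(J).$$
If there are no coins, then $W=0$. In either case (3) finishes the proof. □

## 3. Applications

We apply these results to feature matching, to standard simulators, and to a gamble for which the constant has a closed form.

### 3.1. Feature Matching

So far the two models have shared their weights, but a CRF fitted to the same constraints could choose different ones. Let $\bar F$ be the expected feature total under $\pi^T$ with weights $\theta$. Define the excess entropy
$$\mathcal E_T(U)=\max\Big\{H(\mathbf A|U):E\sum_tF(S_t,A_t)=\bar F\Big\}-H_{\pi^T}(\mathbf A^T\|\mathbf S^T).$$
We may replace $U$ by the finite table of responses that it determines. By the Pythagorean identity for linear constraints (Csiszár, 1975), $\mathcal E_T(U)$ is the expected divergence from the causal model to the fitted conditional model.

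Call the features *identifiable* if no $\delta\ne0$ makes $\delta^\top F(s,a)$ equal to $c+f(s)-Pf(s,a)$ for a constant $c$ and a function $f$.

**Theorem 3.** *For any features, the realization of Theorem 2 satisfies $0\le\mathcal E_T(U)=O(\log T)$. For identifiable features,*
$$\inf_U\mathcal E_T(U)=\kappa\log T+O(1).$$

*Proof.* Convex duality gives
$$\mathcal E_T(U)=\inf_{\theta'}\big\{\Delta_T(U;\theta')+D_T(\theta')\big\},$$
where $D_T(\theta')=V_T(\theta')-V_T(\theta)-(\theta'-\theta)^\top\bar F$ is convex and nonnegative. Taking $\theta'=\theta$ proves both upper bounds. For the lower bound we may assume $\kappa>0$.

Normalize $h$ at one state. The linearization of (2) is the Poisson equation, so the implicit function theorem makes $g$, $h$ and $\kappa$ smooth near $\theta$. In particular, the $O(1)$ term of Theorem 1 is uniform there. Differentiating (2) twice in a direction $\delta\neq0$ gives
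$$\ddot g=\sum_s\mu(s)\operatorname{Var}_{\pi(\cdot|s)}\big(\delta^\top F+P\dot h\big),$$
which is positive by identifiability.

Near $\theta$ we have $V_T=Tg+O(1)$, and $\bar F$ is a subgradient of $V_T$ at $\theta$. Difference quotients of step $T^{-1/2}$ give $\bar F=T\nabla g(\theta)+O(\sqrt T)$. Hence, locally,
$$D_T(\theta')\ge cT\|\theta'-\theta\|^2-C.$$
By convexity, $D_T(\theta')\ge\kappa\log T$ outside a ball of radius $O(\sqrt{(\log T)/T})$ about $\theta$. Inside that ball, Theorem 1 and the smoothness of $\kappa$ give $\Delta_T(U;\theta')\ge\kappa(\theta)\log T-O(1)$. □

Some condition on the features is necessary. If $\log\pi(a|s)$ is itself a feature, the CRF can normalize locally and reproduce $\pi$, which gives $\mathcal E_T=O(1)$.

### 3.2. Simulators with Per-Step Noise

The usual realization is $S_{t+1}=f_t(S_t,A_t,U_t)$, where the $U_t$ are independent and $f_t(s,a,U_t)\sim P(\cdot|s,a)$. This class includes inverse-transform sampling and the Gumbel-max mechanism of Oberst & Sontag (2019).

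**Theorem 4.** *If $\kappa>0$, there are constants $c>0$ and $C$ such that every realization of this form has $\Delta_T(U)\ge cT-C$.*

*Proof.* By Theorem 1 and (3), choose $n$ such that $EW\ge1$ for every realization of horizon $n$ from every state. Splitting after $n$ steps gives
$$e^W=e^{W^{\rm first}}\sum_s\varrho(s)\,e^{W_s^{\rm rest}},$$
where the probability vector $\varrho$ depends only on $U_{1:n}$. Concavity of the logarithm and independence yield $EW\ge1+\min_sEW_s^{\rm rest}$. Iterate, using $EW\ge0$ (Jensen's inequality) for the last incomplete block. This gives $EW\ge\lfloor T/n\rfloor$. □

When $\kappa>0$, a sublinear gap therefore requires sharing randomness across time.

### 3.3. A Repeated Gamble

Let the state $s\in\{-1,0,1\}$ be the latest payoff, with reward $\theta s$ and $\theta\ne0$. A safe action pays $0$. A risky action pays $\pm1$ with mean $m$, where $0<|m|<1$. This feature is identifiable.

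Here $h(s)=\theta s$, and the risky action has probability $q=e^{\theta m}/(1+e^{\theta m})$. Its luck has variance $\varsigma=\theta^2(1-m^2)$. So $\sigma^2=q\varsigma$ and $v=q(1-q)\varsigma^2$, giving
$$\kappa=\frac{\theta^2(1-m^2)}{8(1+e^{\theta m})}.$$

Drawing one risky payoff $Y$ in advance for each step gives exactly
$$\Delta_T=(T-1)\big[E\log(1+e^{\theta Y})-\log(1+e^{\theta m})\big].$$
For $\theta=1$ and $m=1/2$ this is about $0.089\,T$, whereas $\kappa\approx0.035$.

A second familiar realization keeps a stack of payoffs and takes the next one whenever the risky action is used, as in Wilson (1996). Let $\Sigma_k$ be the centered sum of the first $k$ payoffs and let $n=T-1$. Then
$$\Delta_T=E\log\sum_k\binom nkq^k(1-q)^{n-k}e^{\theta\Sigma_k}.$$
Keeping only the terms $k=\lfloor qn\rfloor$ and $k=\lfloor qn\rfloor+d$ gives $\Delta_T\ge c\sqrt d-Cd^2/n-C\log n$. Taking $d$ to be a small multiple of $n^{2/3}$ gives $\Delta_T=\Omega(T^{1/3})$. The CRF profits by choosing where in the stack to stop. Algorithm 1 limits this profit by making the last decks small.

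## 4. Conclusion and Future Work

In finite communicating environments, ordinary maximum conditional entropy with suitable side information recovers the MaxCausalEnt model to within $O(\log T)$ nats over the whole trajectory. The least possible discrepancy is $\kappa\log T+O(1)$, and it comes from the agent's control over the variance of its luck.

We have not determined the best constants attainable by a reward-independent realization. Both of our constructions also use the horizon, and the best rate for one realization serving all horizons remains open. Extending the analysis to partially observed and linear-quadratic systems would require estimates on infinite state spaces.
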